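# One Reference Point Suffices: Short Proofs of Stochastic Gradient Descent Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified unlearning algorithm must output a model whose distribution is close to that of a model retrained without the deleted data. Mu and Klabjan gave such certificates for three stochastic gradient methods: Rewind-to-Delete (R2D) with projection, R2D without projection, and Descent-to-Delete (D2D). We give short, self-contained proofs of all three. One application of the Cauchy–Schwarz inequality replaces the tail bound and the Gaussian mechanism theorem. Both R2D results come from one recursion. On unbounded domains, the analysis of biased SGD is replaced by a gradient estimate at a single point: the initialization for R2D, and the retained minimizer for D2D. The conclusions are also stronger. R2D is certified with $\varepsilon=0$, unprojected R2D needs no assumption on the gradient noise, and the constant term in the D2D bound can be removed. One constant in the original statements disagrees with its own proof. We show that it is false as printed and prove the corrected version.

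## 1 Introduction

When a user withdraws data from a trained model, the safest response is to train again on what remains. Certified unlearning asks for a cheaper procedure whose output is statistically hard to tell apart from the retrained model [Ginart et al., 2019; Guo et al., 2020]. Two natural candidates run a few gradient steps on the retained data and then add Gaussian noise. D2D [Neel et al., 2021] starts these steps from the trained model, and R2D [Mu and Klabjan, 2025a] starts them from an earlier checkpoint.

Mu and Klabjan [2025b], cited below as [MK], extended both guarantees to stochastic gradient descent (SGD). Their main result has three parts, covering projected R2D (Theorem 4.5), unprojected R2D (Theorem 4.9), and D2D (Theorem 4.10). Their proofs treat training as a biased version of retraining. On unbounded domains, this calls for a bias estimate valid at every point, together with convergence theorems for nonconvex SGD and for biased SGD. The resulting moment bounds are then turned into tail bounds and passed to the Gaussian mechanism.

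We show that most of this work can be avoided. In unprojected R2D, training and retraining are close at the checkpoint because *each is close to the initialization*. In D2D, one inequality for the distance to the retained minimizer covers all three trajectories, and it involves the bias *only at that minimizer*. Finally, after Gaussian smoothing, the probability of any event is a Lipschitz function of the weights, and so is its square root. A moment bound therefore gives a certificate directly.

Our contributions are the following.

- We prove both R2D theorems from one recursion, with $(0,\delta)$ in place of $(\varepsilon,2\delta)$ and with less noise. Without projection, we also remove the noise assumption and a factor $(T-K)^{1/2}$.
- We prove the D2D theorem with smaller constants and for a larger fraction of deleted data. When $K\le T$, we also remove its additive $O(\eta)$ term.
- We settle two points in the statements of [MK]. The strongly convex constant of their Theorem 4.5 has $\mu$ in the denominator, where their proof gives $1-\gamma$. Their noise assumption leaves the batch size unspecified, while their proofs apply it to single samples. In both cases we follow their proofs, and Appendix B shows that the other reading is false.

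**Table 1.** Ingredients of the two analyses.

| Step | In [MK] | Here |
|---|---|---|
| From distance to certificate | Markov's inequality, conditioning, Gaussian mechanism theorem | Cauchy–Schwarz |
| PSGD-R2D | Three contraction estimates, separate recursions for training and unlearning | One eigenvalue bound, one recursion |
| SGD-R2D | $\chi^2$ bias bound, bias–noise decomposition, nonconvex SGD convergence for two trajectories | The same recursion, against the constant sequence $\theta_0$ |
| SGD-D2D | Global relative bias bound, separate biased and unbiased convergence proofs | One recursion, bias at one point |

## 2 Related Work

**Certified unlearning.** The closest work is [MK], and we know of no other proof of its theorems. We keep its algorithms, its batch coupling, and its plan of bounding a moment of the distance between unlearning and retraining. The choice of the retained minimizer as the reference point for D2D is also theirs. We do not invoke any of their lemmas.

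Total variation was used in unlearning by Ullah et al. [2021]. Koloskova et al. [2025] compare two models by clipping both into one ball; in our unprojected argument, the dynamics supply the ball. Gradient norms at a minimizer enter the bounds of Allouah et al. [2025], and Van Waerebeke et al. [2026] exploit the cancellation of retained and deleted gradients at a minimizer.

**Stability of SGD.** The Lipschitz constants of a gradient step are classical. Our R2D recursion is a discrete Grönwall inequality, a variant of the growth recursion of Hardt et al. [2016]. For projected SGD, the distance estimate is thus essentially theirs and that of [MK], and our main saving lies in the passage to a certificate. Kuzborskij and Lampert [2018] and Lei and Ying [2020] bound gradients by loss values in stability proofs. Our D2D recursion is the standard one-step inequality for strongly convex SGD (see, e.g., Stich [2019]), written for an arbitrary reference point.

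**Gaussian smoothing.** The estimate behind Lemma 4.3 is the reverse Poincaré inequality for the heat kernel. Its connection with bounds of the Hellinger distance by the Wasserstein distance is developed by Luise and Savaré [2019] and by Baudoin and Eldredge [2021, Theorem 3.7]. We prove the elementary case that we need and apply it to unlearning.

## 3 Algorithm

Let $\mathcal D$ consist of $n$ samples from a space $\mathcal Z$. Let $Z\subset\mathcal D$ be the $m<n$ samples to be deleted, and put $\mathcal D'=\mathcal D\setminus Z$. For a dataset or batch $\mathcal S$, write
$$\mathcal L_{\mathcal S}(\theta)=\frac1{|\mathcal S|}\sum_{z\in\mathcal S}\ell(z;\theta).$$

Fix a closed convex set $\mathcal C\subseteq\mathbb R^d$, an initial point $\theta_0\in\mathcal C$, a step size $\eta>0$, and a batch size $b$. A *step on* $\mathcal S$ draws a fresh batch $\mathcal B$ of $b$ independent uniform samples from $\mathcal S$ and applies the map
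$$F_{\mathcal B}(\theta)=\Pi_{\mathcal C}\big(\theta-\eta\nabla\mathcal L_{\mathcal B}(\theta)\big),$$
where $\Pi_{\mathcal C}$ is the Euclidean projection. We write PSGD when $\mathcal C$ is bounded and SGD when $\mathcal C=\mathbb R^d$. There are three trajectories.

- **Training** takes $T$ steps on $\mathcal D$ from $\theta_0$, with iterates $\theta_t$.
- **Retraining** takes $T$ steps on $\mathcal D'$ from $\theta_0$, with iterates $\theta'_t$.
- **Unlearning** takes $K$ steps on $\mathcal D'$, with iterates $\theta''_t$. R2D starts from $\theta''_0=\theta_{T-K}$, where $K\le T$. D2D starts from $\theta''_0=\theta_T$.

Each procedure releases its last iterate plus independent noise $\xi\sim\mathcal N(0,\sigma^2I_d)$, with the same $\sigma$.

**Definition 3.1.** Random vectors $X$ and $Y$ are *$(\varepsilon,\delta)$-indistinguishable* if every Borel set $S$ satisfies
$$\mathbb P[X\in S]\le e^\varepsilon\,\mathbb P[Y\in S]+\delta,$$
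and likewise with $X$ and $Y$ exchanged. An unlearning algorithm is *$(\varepsilon,\delta)$-certified* if the releases of unlearning and retraining are $(\varepsilon,\delta)$-indistinguishable for all $\mathcal D$ and $Z$ as above.

## 4 Analyses

Two assumptions are in force throughout.

**Assumption 4.1.** Each $\ell(z;\cdot)$ is differentiable on $\mathbb R^d$, with an $L$-Lipschitz gradient, where $L>0$.

**Assumption 4.2.** For some $\alpha\in[-L,L]$, each $\ell(z;\cdot)-\frac\alpha2\|\cdot\|^2$ is convex.

The second assumption lets us treat three function classes together. With $\alpha=-L$ it follows from the first, so general nonconvex losses are covered. Convexity is the case $\alpha=0$, and $\mu$-strong convexity is the case $\alpha=\mu>0$. Put
$$\rho=1-\eta\alpha,\qquad \Gamma=\eta\sum_{j=K}^{T-1}\rho^{\,j}.$$
For R2D we require $\eta(L+\alpha)\le2$. Table 2 spells out these quantities.

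**Table 2.** The three function classes.

| Loss | $\alpha$ | Condition on $\eta$ | $\Gamma$ |
|---|---|---|---|
| General | $-L$ | none | $\big((1+\eta L)^T-(1+\eta L)^K\big)/L$ |
| Convex | $0$ | $\eta\le 2/L$ | $\eta(T-K)$ |
| Strongly convex | $\mu$ | $\eta\le 2/(L+\mu)$ | $\big((1-\eta\mu)^K-(1-\eta\mu)^T\big)/\mu$ |

The first two step size conditions are those of [MK]. The third is weaker than their condition $\eta\le\mu/L^2$.

Each proof bounds a moment of $\|\theta''_K-\theta'_T\|$ under some coupling and then applies the following lemma.

**Lemma 4.3.** *Let $x,y$ be random vectors in $\mathbb R^d$, let $\xi\sim\mathcal N(0,\sigma^2I_d)$ be independent of $(x,y)$, and let $\delta>0$.*

1. *If $\mathbb E\|x-y\|\le\Sigma$ and $\sigma\ge\Sigma/\delta$, then $x+\xi$ and $y+\xi$ are $(0,\delta)$-indistinguishable.*
2. *If $\mathbb E\|x-y\|^2\le\Sigma^2$, $0<\varepsilon\le1$, and $\sigma\ge\Sigma/\sqrt{2\varepsilon\delta}$, then they are $(\varepsilon,\delta)$-indistinguishable.*

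*Proof.* See Appendix A.3.

In these two situations, [MK] obtain $(\varepsilon,2\delta)$-indistinguishability for $0<\varepsilon\le1$ by taking, respectively,
$$\sigma=\frac{\Sigma\sqrt{2\log(1.25/\delta)}}{\varepsilon\delta}\qquad\text{and}\qquad\sigma=\frac{\Sigma\sqrt{2\log(1.25/\delta)}}{\varepsilon\sqrt\delta}.\tag{1}$$
Their conclusion is vacuous for $\delta\ge1/2$. For $\delta<1/2$ we have $2\log(1.25/\delta)>1$, so both noise levels satisfy Lemma 4.3. To recover each of their theorems, it is therefore enough to check that our $\Sigma$ is at most theirs.

### 4.1 PSGD-R2D: Rewinding on a Bounded Domain

We begin with the case in which a gradient bound is available along the whole trajectory.

**Theorem 4.4.** *Suppose that Assumptions 4.1 and 4.2 hold, that $\eta(L+\alpha)\le2$, and that $\|\nabla\ell(z;\theta)\|\le G$ for all $z\in\mathcal Z$ and $\theta\in\mathcal C$. For every $\delta>0$, PSGD-R2D is $(0,\delta)$-certified whenever $\sigma\ge\Sigma/\delta$, where*
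$$\Sigma=\frac{2Gm}{n}\,\Gamma.$$

*Proof.* See Appendix A.5.

For general and convex losses, this is exactly the $\Sigma$ of [MK, Theorem 4.5]. For strongly convex losses, put $\gamma=\sqrt{1-\eta\mu}$. Since $\rho=\gamma^2\le\gamma$,
$$\Sigma\le\frac{2\eta Gm(\gamma^K-\gamma^T)}{n(1-\gamma)}.\tag{2}$$
The right side is the bound derived in [MK, Theorem A.14]. Their main text prints $\mu$ in place of $1-\gamma$, and Appendix B.1 refutes that version. Their qualitative conclusion stands: since $\Sigma\le2Gm\rho^K/(n\mu)$, the number of unlearning steps needed at a fixed noise level is bounded independently of $T$.

### 4.2 SGD-R2D: Rewinding on an Unbounded Domain

Without projection, the gradients can be arbitrarily large. We only need to bound them at $\theta_0$, which the following assumption of [MK] allows.

**Assumption 4.5.** The loss is nonnegative, and $\ell(z;\theta_0)\le\ell_{\theta_0}$ for every $z\in\mathcal Z$.

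**Theorem 4.6.** *Suppose that Assumptions 4.1, 4.2 and 4.5 hold and that $\eta(L+\alpha)\le2$. For every $\delta>0$, SGD-R2D is $(0,\delta)$-certified whenever $\sigma\ge\Sigma/\delta$, where*
$$\Sigma=\sqrt{8L\ell_{\theta_0}}\;\Gamma.$$

*Proof.* See Appendix A.6.

For the three function classes, $\Sigma$ is
$$O\big((1+\eta L)^T-(1+\eta L)^K\big),\qquad O(T-K),\qquad O(\gamma^K-\gamma^T),$$
with constants depending only on $\eta,L,\mu,\ell_{\theta_0}$. The rates in [MK, Theorem 4.9] are these multiplied by $(T-K)^{1/2}$, so that theorem follows. We use neither its noise assumption nor the further condition $\eta\le1/(BL)$ on which its proof relies. Like the explicit bound in [MK, Theorem A.18], ours does not tend to zero with $m/n$.

### 4.3 SGD-D2D: Descending on an Unbounded Domain

The noise assumption is needed only for D2D.

**Assumption 4.7.** There are constants $B,C\ge0$ such that every dataset $\mathcal S$ and every $\theta\in\mathbb R^d$ satisfy
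$$\frac1{|\mathcal S|}\sum_{z\in\mathcal S}\|\nabla\ell(z;\theta)\|^2\le B\|\nabla\mathcal L_{\mathcal S}(\theta)\|^2+C.$$

By Jensen's inequality, this is equivalent to requiring the same bound on $\mathbb E\|\nabla\mathcal L_{\mathcal B}(\theta)\|^2$ for batches of every size. It is the form used in the proof of [MK, Lemma A.20]. Appendix B.2 shows that assuming it only for the algorithm's batch size is not enough.

**Theorem 4.8.** *Suppose that Assumptions 4.1, 4.5 and 4.7 hold, as well as Assumption 4.2 with $\alpha=\mu>0$. Put $q=1-\eta\mu/2$, and suppose that*
$$\eta\le\frac1{BL},\qquad\frac mn\le\frac1{2B},\qquad q^{T-K}\ell_{\theta_0}\le\frac{5C}{4B\mu}.\tag{3}$$
*For $0<\varepsilon\le1$ and $\delta>0$, SGD-D2D is $(\varepsilon,\delta)$-certified whenever $\sigma\ge\Sigma/\sqrt{2\varepsilon\delta}$, where*
$$\Sigma^2=\frac{C}{B\mu^2}\big(5q^{2K}+7q^K\big)+\frac{4\eta C}{\mu}.$$

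*Proof.* See Appendix A.7.

Theorem 4.10 of [MK] assumes $m/n<1/(6B+1)$ and chooses $T$ so that the last condition in (3) is an equality. It uses
$$\Sigma^2=\frac{C}{B\mu^2}\big(5q^{2K}+10q^K\big)+\frac L\mu\cdot\frac{4\eta C}{\mu}.$$
Since $L\ge\mu$, it follows from Theorem 4.8.

The last term does not decay with $K$, and [MK] regard it as an unavoidable cost of stochastic gradients. It can be removed whenever unlearning takes no more steps than retraining.

**Corollary 4.9.** *If $K\le T$, then Theorem 4.8 also holds with*
$$\Sigma^2=\frac{16C}{B\mu^2}(1-\eta\mu)^{2K}.$$

*Proof.* See Appendix A.7.1.

## 5 Conclusion

The certificates for stochastic R2D and D2D follow from one Gaussian estimate and two elementary recursions. On unbounded domains, an estimate at one reference point takes the place of a global bias bound. The short proofs also show that the noise assumption for R2D and the constant term for D2D came from the earlier analysis and are not required by the algorithms.

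## A Proofs

### A.1 Overview

Appendix A.2 recalls textbook inequalities, and Appendix A.3 proves the Gaussian lemma. Appendix A.4 gives the recursion from which the two R2D theorems follow in Appendices A.5 and A.6. Appendix A.7 treats D2D.

### A.2 Helper inequalities

We use freely that $\Pi_{\mathcal C}$ is 1-Lipschitz and that Assumptions 4.1 and 4.2 pass to averages of losses.

If $\phi$ is bounded below and has an $L$-Lipschitz gradient, then
$$\|\nabla\phi(\theta)\|^2\le2L\big(\phi(\theta)-\inf\phi\big),\tag{4}$$
because a gradient step of size $1/L$ decreases $\phi$ by at least $\|\nabla\phi(\theta)\|^2/(2L)$.

If $\phi$ is differentiable and $\mu$-strongly convex with minimizer $\theta^*$, then
$$\frac\mu2\|\theta-\theta^*\|^2\le\phi(\theta)-\inf\phi\le\frac1{2\mu}\|\nabla\phi(\theta)\|^2.\tag{5}$$
Both bounds come from $\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac\mu2\|y-x\|^2$. For the first, take $x=\theta^*$ and $y=\theta$. For the second, take $x=\theta$ and minimize over $y$.

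### A.3 Proof of Lemma 4.3

If $\Sigma=0$, then $x=y$ almost surely, so we may assume $\sigma>0$. Fix a Borel set $S$. We may assume that it has positive Lebesgue measure, since otherwise both probabilities vanish. Put
$$f(a)=\mathbb P[a+\xi\in S]\in(0,1].$$
The probabilities to be compared are $\mathbb Ef(x)$ and $\mathbb Ef(y)$. Differentiate the Gaussian density and apply Cauchy–Schwarz. For every unit vector $\nu$, this gives
$$|\langle\nu,\nabla f(a)\rangle|=\frac1{\sigma^2}\Big|\mathbb E\big[\langle\nu,\xi\rangle\,\mathbf 1_S(a+\xi)\big]\Big|\le\frac{\sqrt{f(a)}}{\sigma}.$$
Hence $f$ is $\frac1\sigma$-Lipschitz and $\sqrt f$ is $\frac1{2\sigma}$-Lipschitz.

The first fact gives $|\mathbb Ef(x)-\mathbb Ef(y)|\le\Sigma/\sigma\le\delta$, which is part 1.

For part 2, use $(s+t)^2\le(1+\varepsilon)s^2+(1+1/\varepsilon)t^2$ and $1+1/\varepsilon\le2/\varepsilon$ to get
$$f(x)\le\Big(\sqrt{f(y)}+\frac{\|x-y\|}{2\sigma}\Big)^2\le e^\varepsilon f(y)+\frac{\|x-y\|^2}{2\varepsilon\sigma^2}.$$
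The last term has expectation at most $\delta$, and the roles of $x$ and $y$ are symmetric. ∎

### A.4 Tracking a gradient trajectory

**Lemma A.1.** *Suppose that Assumptions 4.1 and 4.2 hold and that $\eta(L+\alpha)\le2$. Then every $F_{\mathcal B}$ is $\rho$-Lipschitz. If $x_t=F_{\mathcal B_t}(x_{t-1})$ and $(y_t)$ is any sequence with $y_0=x_0$, then*
$$\|x_N-y_N\|\le\sum_{t=1}^N\rho^{N-t}\,\|F_{\mathcal B_t}(y_{t-1})-y_t\|.\tag{6}$$

*Proof.* If $\mathcal L_{\mathcal B}$ is $C^2$, the symmetric matrix $I-\eta\nabla^2\mathcal L_{\mathcal B}$ has its eigenvalues in $[1-\eta L,\,1-\eta\alpha]\subseteq[-\rho,\rho]$. So $F_{\mathcal B}$ is $\rho$-Lipschitz. In general, convolve $\mathcal L_{\mathcal B}$ with a smooth probability density supported in the ball of radius $r$ about the origin. This preserves both assumptions and changes the gradient by at most $Lr$, so the claim follows as $r\to0$.

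To obtain (6), iterate
$$\|x_t-y_t\|\le\rho\|x_{t-1}-y_{t-1}\|+\|F_{\mathcal B_t}(y_{t-1})-y_t\|.\qquad∎$$

### A.5 PSGD-R2D

*Proof of Theorem 4.4.* Draw independent batches $\mathcal B_1,\dots,\mathcal B_T$ from $\mathcal D$. Form $\mathcal B'_t$ by replacing each entry of $\mathcal B_t$ that lies in $Z$ with a fresh uniform sample from $\mathcal D'$. By symmetry, the $\mathcal B'_t$ are independent uniform batches from $\mathcal D'$. The fraction $p_t$ of replaced entries has mean $m/n$.

Run retraining with $\mathcal B'_1,\dots,\mathcal B'_T$. Let $(y_t)$ be the trajectory from $\theta_0$ that uses the batches
$$\mathcal B_1,\dots,\mathcal B_{T-K},\ \mathcal B'_{T-K+1},\dots,\mathcal B'_T.$$
This is training up to the checkpoint followed by unlearning, so $y_T=\theta''_K$.

The residual $\|F_{\mathcal B'_t}(y_{t-1})-y_t\|$ vanishes for $t>T-K$. For $t\le T-K$ it is at most $2\eta Gp_t$, since $y_{t-1}\in\mathcal C$. Applying (6) to the retraining trajectory gives
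$$\mathbb E\|\theta'_T-\theta''_K\|\le\sum_{t=1}^{T-K}\rho^{T-t}\,\frac{2\eta Gm}{n}=\frac{2Gm}n\,\Gamma.$$
Now apply Lemma 4.3(1). ∎

### A.6 SGD-R2D

*Proof of Theorem 4.6.* By (4) and Assumption 4.5, every sample gradient at $\theta_0$ has norm at most $G_0=\sqrt{2L\ell_{\theta_0}}$. Thus $\|F_{\mathcal B}(\theta_0)-\theta_0\|\le\eta G_0$ for every batch.

Apply (6) with the constant sequence $y_t=\theta_0$. It shows that $\theta_{T-K}$ and $\theta'_{T-K}$ both lie within $\eta G_0\sum_{j=0}^{T-K-1}\rho^j$ of $\theta_0$. Let unlearning use the last $K$ batches of retraining. Then, for every outcome of the sampling,
$$\|\theta''_K-\theta'_T\|\le\rho^K\|\theta_{T-K}-\theta'_{T-K}\|\le2G_0\Gamma.$$
Now apply Lemma 4.3(1). ∎

### A.7 SGD-D2D

*Proof of Theorem 4.8.* The left side of Assumption 4.7 is at least $\|\nabla\mathcal L_{\mathcal S}(\theta)\|^2$, which is unbounded by strong convexity. Hence $B\ge1$, so $\eta\le1/L$ and $0\le\rho\le q<1$. Let $w$ minimize $\mathcal L_{\mathcal D'}$, and put
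$$u=\frac C{B\mu^2},\qquad v=\frac{\eta C}\mu,\qquad R=\|\theta_0-w\|^2.$$
By (5), $R\le2\ell_{\theta_0}/\mu$. Condition (3) then gives $q^{T-K}R\le\frac52u$.

**The bias at $w$.** The retained gradients sum to zero at $w$, so
$$h:=\nabla\mathcal L_{\mathcal D}(w)=\frac1n\sum_{z\in Z}\nabla\ell(z;w).$$
Cauchy–Schwarz, Assumption 4.7 and $m/n\le1/(2B)$ give
$$\|h\|^2\le\frac m{n^2}\sum_{z\in\mathcal D}\|\nabla\ell(z;w)\|^2\le\frac{B\|h\|^2+C}{2B}.$$
Therefore $\|h\|^2\le C/B=\mu^2u$.

**One step.** Let $\theta^+$ result from a step from $\theta$ on either dataset, and let $\phi$ be that dataset's empirical loss. Expanding the square gives
$$\mathbb E\big[\|\theta^+-w\|^2\mid\theta\big]\le\|\theta-w\|^2-2\eta\langle\nabla\phi(\theta),\theta-w\rangle+\eta^2B\|\nabla\phi(\theta)\|^2+\eta^2C.$$
By strong convexity, the second term, with its sign, is at most $2\eta(\phi(w)-\phi(\theta))-\eta\mu\|\theta-w\|^2$. By (4) and $\eta BL\le1$, the third is at most $2\eta(\phi(\theta)-\inf\phi)$. The value $\phi(\theta)$ cancels, and (5) yields
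$$\begin{aligned}
\mathbb E\big[\|\theta^+-w\|^2\mid\theta\big]&\le\rho\|\theta-w\|^2+2\eta\big(\phi(w)-\inf\phi\big)+\eta^2C\\
&\le\rho\|\theta-w\|^2+(1-\rho)\Big(\frac{\|\nabla\phi(w)\|^2}{\mu^2}+v\Big).
\end{aligned}$$

**Iteration.** Write $\Delta(\theta)=\mathbb E\|\theta-w\|^2-v$. We have shown that a step on $\mathcal D'$ satisfies $\Delta(\theta^+)\le\rho\Delta(\theta)$, and that a step on $\mathcal D$ satisfies $\Delta(\theta^+)\le\rho\Delta(\theta)+(1-\rho)u$. Hence
$$\Delta(\theta'_t)\le\rho^tR,\qquad\Delta(\theta_T)\le\rho^TR+u,\qquad\Delta(\theta''_K)\le\rho^K(\rho^TR+u).\tag{7}$$
Since $\rho^TR\le\frac52uq^K$, any coupling satisfies
$$\mathbb E\|\theta''_K-\theta'_T\|^2\le2\Delta(\theta''_K)+2\Delta(\theta'_T)+4v\le u\big(5q^{2K}+7q^K\big)+4v.$$
Now apply Lemma 4.3(2). ∎

#### A.7.1 Proof of Corollary 4.9

Let unlearning use the last $K$ batches of retraining. Since $\eta\le1/L$, these steps are $\rho$-Lipschitz by Lemma A.1. We also have $v\le u$ and $\rho^TR\le\rho^{T-K}R\le\frac52u$. By (7),
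$$\mathbb E\|\theta''_K-\theta'_T\|^2\le\rho^{2K}\big(2\Delta(\theta_T)+2\Delta(\theta'_{T-K})+4v\big)\le\rho^{2K}(7u+5u+4u).$$
Now apply Lemma 4.3(2). ∎

## B Two Counterexamples

These examples justify our reading of [MK] and play no part in the proofs above. In both, $d=1$, $\mathcal Z=\{0,1\}$, $\theta_0=0$ and $K=1$. We fix $0<\varepsilon\le1$ and $0<\delta<1/4$, and choose the noise as in (1).

### B.1 The printed strongly convex constant

Theorem 4.5 of [MK] states
$$\Sigma=\frac{2\eta Gm(\gamma^K-\gamma^T)}{n\mu}.$$
Take $\ell(z;\theta)=\frac c2(\theta-z)^2$ and $\mathcal C=[0,1]$, so that $L=\mu=G=c$. Let $\eta=1/(2c)\le\mu/L^2$, $b=1$, $T=2$, $\mathcal D=\{0,1\}$ and $Z=\{1\}$.

For every $c$, we have $\theta'_2=0$, while $\theta''_1$ is uniform on $\{0,1/4\}$. The printed $\Sigma$ equals $(2^{-1/2}-2^{-1})/(2c)$, so $\sigma\to0$ as $c\to\infty$. The probability of a release above $1/8$ then tends to $1/2$ for unlearning and to $0$ for retraining. This violates $(\varepsilon,2\delta)$-indistinguishability for large $c$.

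### B.2 The batch size in the noise assumption

Suppose the noise assumption were imposed only for the algorithm's batch size $b$. The loss $\ell(z;\theta)=\frac12(\theta-z)^2$ on $\mathbb R$ would satisfy it with $B=1$ and $C=1/(4b)$.

Let $\mathcal D$ contain seven zeros and a one, and delete the one, so that $m/n<1/(6B+1)$. Take $\eta=1/2$. For each $b$, choose $\ell_{\theta_0}\ge1/2$ so that the value of $T$ in [MK, Theorem 4.10] is an integer.

As $b\to\infty$, we have $T\to\infty$ and $\sigma\to0$. The iterate $\theta_T$ has mean $(1-2^{-T})/8$ and variance at most $1/(4b)$. Hence $\theta''_1=\theta_T/2$ tends to $1/16$ in probability, while $\theta'_T=0$. The probability of a release above $1/32$ tends to $1$ for unlearning and to $0$ for retraining, so the certificate fails under this reading.
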